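# A Sharp Threshold for Fast Private Mean Estimation via Matrix–Vector Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many matrix–vector products with the data are needed to privately estimate the mean of a $d$-variate distribution with bounded covariance. Consider accuracy $\alpha$ and $(\varepsilon,\delta)$-differential privacy, and let $k=\min\{d,\log(1/\delta)\}$. An algorithm making fewer than about $k$ products needs $\Omega(d\sqrt k/(\alpha^2\varepsilon))$ samples, which is what clipping and adding noise achieves with one product. With $\tilde O(k)$ products, $\tilde O(d/(\alpha^2\varepsilon))$ samples suffice.

Under pure privacy, the $d^{1.5}$ barrier that Hopkins, Kamath and Majid overcame with semidefinite programming therefore stands until the algorithm makes nearly $d$ products. Robust mean estimation needs only polylogarithmically many, so robustness and privacy are exponentially separated in this model. Our proof also shows that sub-Gaussian confidence intervals at level $2^{-d}$ require nearly $d$ products.

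The upper bound comes from a new mechanism. It sums a random subsample and adds Gaussian noise whose covariance has the subsample's second-moment matrix *subtracted* from it. It uses no convex programming, and it runs in almost linear time whenever $\delta\ge\exp(-d^{0.32})$.

## 1 Introduction

Suppose we have independent samples from a distribution on $\mathbb R^d$ with covariance at most $I$, and we want to estimate its mean under differential privacy. Two kinds of efficient estimator are known. *Clip-and-noise* estimators truncate the samples, average them and add noise. They run in linear time, but under pure privacy they need $d^{1.5}$ samples. The estimator of Hopkins, Kamath and Majid [HKM22] needs only $\tilde O(d)$ samples, but it runs a Markov chain that solves a semidefinite program at every step.

In robust mean estimation, general semidefinite programming has been replaced by spectral methods. These multiply the data matrix by polylogarithmically many vectors, and so run in nearly linear time [CDG19, DHL19]. The estimator of [HKM22] is built from a robust one, so one might expect the same progress for privacy.

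> *Can a private estimator beat clip-and-noise using few matrix–vector products with the data?*

We show that under pure privacy it cannot, and we locate the threshold for every $\delta$. We need two definitions.

**Definition 1.1 (Differential privacy [DMNS06]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\mathcal A(X)\in E)\le e^\varepsilon\Pr(\mathcal A(X')\in E)+\delta$$
for all events $E$ and all inputs $X,X'$ that differ in one row. The case $\delta=0$ is *pure* DP.

Throughout, $d\ge2$, $0<\varepsilon\le1$, $0\le\delta\le1/3$, logarithms are natural, and
$$k=\min\{d,\log(1/\delta)\}.$$
Let $\mathcal D$ be the class of distributions on $\mathbb R^d$ with covariance at most $I$ and mean of norm at most $1$.

**Definition 1.2 ($q$-product estimator).** Given an accuracy $\alpha$, let $r=10\sqrt d/\alpha$ and $\mathrm{clip}(x)=x\min\{1,r/\|x\|\}$. Let $X\in\mathbb R^{n\times d}$ have the clipped samples as its rows.

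A *$q$-product estimator* is a randomized algorithm that sees $X$ only through $q$ adaptively chosen, exact products $Xv$ or $X^\top u$. Its other computation is unrestricted.

We write $n^*(q)$ for the least $n$ at which some $q$-product estimator is $(\varepsilon,\delta)$-DP and, for every distribution in $\mathcal D$, outputs a point within distance $\alpha$ of the mean with probability at least $0.9$.

Clipping takes linear time and moves the mean by at most $\alpha/5$, so the model grants it for free.

**Theorem 1.3 (Main Theorem).** There are absolute constants $c,C>0$ such that the following hold for all $\alpha\le1/2000$.

(a) If $1\le q\le ck/\log^2(d/\varepsilon)$, then
$$n^*(q)=\Theta\!\left(\frac{d\sqrt k}{\alpha^2\varepsilon}\right).$$

(b) If $q\ge Ck\log(d/(\alpha\varepsilon))$, then
$$n^*(q)=O\!\left(\frac{d\sqrt{\log d}}{\alpha^2\varepsilon}\right).$$

Below the threshold, all products after the first improve the sample complexity by at most a constant factor. Above it, the bound nearly matches the $\Omega(d/(\alpha^2\varepsilon))$ samples that every pure DP estimator needs [HKM22, Theorem 7.2].

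The algorithm behind part (b) is fast in the ordinary sense as well, and it extends to means of any bounded norm.

**Theorem 1.4 (Running time).** Let $R\ge3$, $0<\alpha\le1$ and $2^{-d}\le\beta\le1/2$. Consider distributions with covariance at most $I$ and mean of norm at most $R$. There is an $(\varepsilon,\delta)$-DP algorithm that estimates the mean to within $\alpha$, with probability $1-\beta$, from
$$n=O\!\left(\frac{d\sqrt{\log d}}{\varepsilon}\Big(\frac1{\alpha^2}+\log R\Big)\log\frac{\log R}{\beta}\right)$$
samples. It runs in time $O(ndk\log n)$. If $k\le d^{0.32}$, it can be implemented in time $nd^{1+o(1)}\log n$.

One motivation in [HKM22] was to keep the sample size nearly linear when $\delta=2^{-d^{\Omega(1)}}$. For $\delta\ge\exp(-d^{0.32})$, Theorem 1.4 does this in almost linear time. For $\delta=0$, it uses only elementary linear algebra.

The estimator of [HKM22] also has sub-Gaussian confidence intervals. That guarantee has a similar cost, even without privacy.

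**Theorem 1.5 (High confidence).** There is an absolute constant $c>0$ such that the following holds for $\alpha\le1/2000$ and $1\le q\le cd/\log^3d$. A $q$-product estimator that is $\alpha$-accurate with probability $1-2^{-d}$ on every distribution in $\mathcal D$ needs $\Omega(d^{1.5}/\log d)$ samples.

With no limit on products, $O(d)$ samples suffice for constant $\alpha$ [LM19, Hop20].

**From private algorithms to refutations.** The principle of [HKM22] is that certificates about the data yield private algorithms. Our lower bound rests on a converse. An estimator that beats clip-and-noise is relying on the covariance bound, so it must notice certain violations of that bound. Privacy forces it to notice them except with probability $e^{-\Omega(k)}$. A few products can find such a violation, but they cannot find it this reliably.

**Robustness and privacy.** After an initial pruning step, the robust estimator of [DHL19] uses polylogarithmically many products and $\tilde O(d)$ samples. A pure DP estimator with $\tilde O(d)$ samples needs $\tilde\Omega(d)$ products. Any transformation from robustness to pure privacy that nearly preserves sample complexity must therefore increase the number of products by a factor $\tilde\Omega(d)$.

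**Scope.** Our lower bounds are unconditional, but they count products and are not running-time bounds for general algorithms. They tolerate row norms known to within 10%, but they do not cover algorithms given the exact row norms. Unlike the estimator of [HKM22], ours is not robust to corruptions, and its dependence on $\log(1/\beta)$ is multiplicative.

### 1.1 Related Work

| Result | Samples | Products | Main tool |
|---|---|---|---|
| Clip-and-noise [KSU20] | $d\sqrt k$ | $1$ | additive noise |
| [HKM22] | $d$ | $d$ (reads all of $X$) | SDPs and log-concave sampling |
| Theorem 1.3(b) | $d$ | $k$ | block power iteration |
| Theorem 1.3(a) | at least $d\sqrt k$ | fewer than $k$ | lower bound |

*Table 1: Private mean estimation for constant $\alpha$ and $\varepsilon$, ignoring logarithmic factors.*

Later work extended the method of [HKM22] to a general transformation from robustness to privacy [HKMN23] and to structured problems [CSS26]. Both rely on convex programming.

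For arbitrary bounded data, noise addition is known to be optimal [HT10, SU16]. Theorem 1.3(a) shows that those rates also bind algorithms that make few products, even when the covariance is bounded. Computational lower bounds for private estimation have been derived from the hardness of robust estimation [GH22, DHPT24, CDMM26]. That route is unavailable here because the robust problem is easy. Menart and Nikolov [MN25] prove gradient-complexity bounds when the oracle is itself private. Our oracle is exact, and only the final output must be private.

The matrix–vector model is standard in numerical linear algebra [SWYZ19]. Simchowitz, El Alaoui and Recht [SER18] use Gaussian likelihood ratios to analyze adaptive queries to a spiked matrix. Lower bounds that grow with the confidence level are known for trace estimation [JPWZ21]. Our sparse spike uses the pigeonhole idea behind Beck's partial coloring method [Bec81]. Spectral algorithms for sub-Gaussian mean estimation appear in [DL22, LLVZ20].

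Subsampling is known to turn one-sided privacy into two-sided privacy. This underlies the parity learner of [KLNRS11] and is developed in general in [GKKMS24]. Testing the data before release goes back to [DL09]. Gaussian noise *proportional to* the empirical covariance gives approximate DP [BGSUZ21, BHS23]. The new ingredient in our mechanism is to subtract that matrix, which gives a pointwise bound on densities.

## 2 Techniques

### 2.1 The Compensated Gaussian Mechanism

The Gaussian mechanism is not pure DP because the ratio of two shifted Gaussian densities is unbounded. Suppose instead that each record $x$ shifts the mean by $x$ and also removes $xx^\top$ from the covariance. The new density is then at most a constant times the old one, everywhere. So the distribution
$$\mathcal N\Big(\sum_{i\in S}x_i,\ I-\sum_{i\in S}x_ix_i^\top\Big)$$
grows by at most a constant factor when a record is added, provided its covariance stays well conditioned.

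We abort when $\sum_{i\in S}x_ix_i^\top$ is large. Adding a record can only enlarge this matrix, so the one-sided bound on the output density survives. Taking $S$ to be a random subsample supplies the other side.

The only expensive step is the test. It may miss a large eigenvalue with probability about $\delta$, and $O(\log(1/\delta))$ random starting vectors achieve that.

### 2.2 The Lower Bound

Consider pure DP with constant $\alpha$ and $\varepsilon$. Take a Gaussian sample $G$ with mean $\mu$. Form $T$ by moving a small multiple of $d$ rows along a random unit vector $v$, so that the sample mean moves by about $\Delta v$ for a constant $\Delta$. These rows move by about $n/d$, so clipping does not affect them when $n\ll d^{1.5}$.

**Privacy forces detection.** On input $G$, the output is independent of $v$. Its error therefore correlates with $v$ with probability only $e^{-\Omega(d)}$. By group privacy, the same holds on input $T$.

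However, $T$ is also a Gaussian sample with mean $\mu+\Delta v$ plus a rank-one matrix $uv^\top$. An estimator that overlooks this matrix outputs roughly $\mu+\Delta v$. It must therefore overlook it with probability at most $e^{-\Omega(d)}$.

**Few products sometimes miss.** The matrix $uv^\top$ is invisible if $u$ is nearly orthogonal to all left queries and $v$ is nearly orthogonal to all right queries. For $v$, this has probability at least $d^{-O(q)}$.

The vector $u$ is harder to handle, because it must be slightly negative on most rows and large on a few. We generate it by logarithmically many symmetric steps, each of which doubles, keeps or erases each row's weight. A collision argument handles each step. The estimator then misses with probability at least $e^{-\tilde O(q)}$, which forces $q\ge\tilde\Omega(d)$.

For general $\delta$, we take $\Delta$ of order $\sqrt{k/d}$ and move about $k$ rows.

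## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto $V$. Running times count real arithmetic operations, elementary function evaluations and draws of Gaussian or uniform variables.

**Fact 3.1 (Group privacy).** If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $X,X'$ differ in at most $h$ rows, then
$$\Pr(\mathcal A(X')\in E)\le e^{\varepsilon h}\big(\Pr(\mathcal A(X)\in E)+\delta/\varepsilon\big).$$
This uses privacy only on the hybrids of $X$ and $X'$.

**Fact 3.2 ([Tro15, Theorem 5.1.1]).** For independent positive semidefinite $d\times d$ matrices $Y_i$ of norm at most $B$,
$$\mathbb E\Big\|\sum_iY_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EY_i\Big\|+B\log d.$$

**Fact 3.3.** Let $v$ be uniform on the unit sphere of $\mathbb R^d$, and let $0<t<1$.

(a) For every unit vector $z$, $\Pr(\langle v,z\rangle\ge t)\le e^{-dt^2/2}$ [Bal97, Lemma 2.2].

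(b) If $\dim V\le h\le d-2$, then $\Pr(\|P_Vv\|\le t)\ge t^h$.

For (b) we may take $\dim V=h$. Then $\|P_Vv\|^2$ has law $\mathrm{Beta}(h/2,(d-h)/2)$, which is stochastically dominated by $\mathrm{Beta}(h/2,1)$.

**Fact 3.4 (Adaptive Gaussian measurements).** Let $Z$ be a standard Gaussian in a Euclidean space. A procedure with independent randomness observes finitely many adaptively chosen linear functionals of $Z$. Let $\mathcal F$ be generated by its randomness and its observations, and let $\Pi$ project onto the span of the functionals. For every fixed vector $A$,
$$\mathbb E\big[e^{\langle A,Z\rangle-\|A\|^2/2}\,\big|\,\mathcal F\big]=e^{\langle A,\Pi Z\rangle-\|\Pi A\|^2/2}.$$

Indeed, each observation reveals at most one new orthogonal coordinate of $Z$, in a direction determined by the past. By induction, $\Pi Z$ is $\mathcal F$-measurable, and given $\mathcal F$ the vector $(I-\Pi)Z$ is standard Gaussian on $\ker\Pi$.

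## 4 The Compensated Gaussian Mechanism

The mechanism applies to any sum of vectors, so we state it separately from mean estimation.

**Theorem 4.1.** Let $m=\max\{n,d\}$ and $p=\varepsilon/100$. There is an algorithm on inputs $x_1,\dots,x_n\in\mathbb R^d$ with the following guarantees.

**Privacy.** It is $(\varepsilon,\delta)$-DP.

**Utility.** It forms $S\subseteq[n]$ by keeping each index independently with probability $p$. Condition on any $S$ with $\|\sum_{i\in S}x_ix_i^\top\|\le1/4$. The algorithm then aborts with probability at most $0.03$. Otherwise it outputs $\sum_{i\in S}x_i$ plus a centered Gaussian with covariance at most $I$.

**Running time.** It makes $O(k\log m)$ products and takes time $O(mdk\log m)$. If $k\le d^{0.32}$, time $md^{1+o(1)}\log m$ suffices.

### 4.1 Algorithm

Let $\ell=\lceil C\log m\rceil$ for a large constant $C$. Let $P$ be the degree-$\ell$ Taylor polynomial of $\sqrt{1-x}$ at $0$.

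> **CompensatedGaussian**
>
> 1. Draw $S$. Write $M_S=\sum_{i\in S}x_ix_i^\top$ and $t_S=1-|S|/(4m)$.
> 2. Abort with probability $1/50$.
> 3. Test $M_S$ as follows.
>    - If $\log(1/\delta)>d$, abort unless $\|M_S\|\le1/2$.
>    - Otherwise let $b=2\lceil\log_2(4/\delta)\rceil$ and draw a standard Gaussian $W\in\mathbb R^{d\times b}$. Continue with probability $\exp(-\frac12\|(2M_S)^\ell W\|_F^2)$, and abort with the remaining probability.
> 4. Draw $z\sim\mathcal N(0,I)$ and output $\sum_{i\in S}x_i+\sqrt{t_S}\,P(M_S/t_S)\,z$.

The noise has covariance $\Sigma_S=t_SP(M_S/t_S)^2$, which approximates $t_SI-M_S$. The slow decrease of $t_S$ absorbs the approximation error.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M_S$. Averaging over $W$, the randomized test passes with probability
$$\pi(S)=\prod_{j=1}^d\big(1+(2\lambda_j)^{2\ell}\big)^{-b/2}.\tag{1}$$

### 4.2 Privacy Analysis

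**Lemma 4.2 (Gaussian domination).** Suppose $\Sigma'\succ0$ and $\Sigma\succeq\Sigma'+xx^\top$. For every $a$, the density of $\mathcal N(a+x,\Sigma')$ is everywhere at most $\sqrt{e\det\Sigma/\det\Sigma'}$ times the density of $\mathcal N(a,\Sigma)$.

*Proof.* Take $a=0$. For every $y$,
$$
\begin{aligned}
(y-x)^\top\Sigma'^{-1}(y-x)&=\max_h\big[2\langle h,y-x\rangle-h^\top\Sigma'h\big]\\
&\ge\max_h\big[2\langle h,y\rangle-h^\top\Sigma h+\langle h,x\rangle^2-2\langle h,x\rangle\big]\\
&\ge y^\top\Sigma^{-1}y-1.
\end{aligned}
$$
The last step uses $t^2-2t\ge-1$. Substituting into the two densities gives the claim. ∎

Define the *ideal* algorithm to be the same as CompensatedGaussian, except that it always aborts when $\|M_S\|>1/2$. Let $Q_S$ be its output law given $S$, with aborting counted as an output.

**Lemma 4.3 (One-sided privacy).** If $S'=S\cup\{i\}$ and $i\notin S$, then $Q_{S'}\le50\,Q_S$ as measures.

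*Proof.* Every $Q_S$ gives the abort outcome mass at least $1/50$, so the claim holds for that outcome. For the other outcomes we may assume $\|M_{S'}\|\le1/2$, since otherwise $Q_{S'}$ gives them no mass. Then $\|M_S\|\le1/2$ and $\|x_i\|^2\le1/2$.

Adding $x_ix_i^\top$ does not decrease any eigenvalue. Hence, by (1), the probability of reaching step 4 is no larger for $S'$ than for $S$. It remains to compare the two Gaussians.

We have $\sqrt{1-x}=1-\sum_{j\ge1}c_jx^j$ with $c_j>0$ and $\sum_jc_j=1$. So on $[0,2/3]$,
$$\sqrt{1-x}\le P(x)\le\min\{1,\ \sqrt{1-x}+(2/3)^\ell\}.$$
It follows that $0\le P(x)^2-(1-x)\le2(2/3)^\ell\le1/(4m)$. Since $t_S\in[3/4,1]$, the spectrum of $M_S/t_S$ lies in $[0,2/3]$. Therefore
$$t_SI-M_S\preceq\Sigma_S\preceq\Big(t_S+\frac1{4m}\Big)I-M_S,\qquad\Sigma_S\preceq I.\tag{2}$$
The same bounds hold for $S'$. Using $t_{S'}=t_S-1/(4m)$, we obtain
$$x_ix_i^\top\preceq\Sigma_S-\Sigma_{S'}\preceq x_ix_i^\top+\frac1{2m}I,\qquad\Sigma_{S'}\succeq\frac14I.$$
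In particular $\operatorname{tr}(\Sigma_S-\Sigma_{S'})\le1$, and so
$$\frac{\det\Sigma_S}{\det\Sigma_{S'}}\le\exp\operatorname{tr}\big(\Sigma_{S'}^{-1}(\Sigma_S-\Sigma_{S'})\big)\le e^4.$$
By Lemma 4.2, the density ratio is at most $e^{5/2}<50$. ∎

*Proof of privacy in Theorem 4.1.* Fix an index $i$. The ideal output law is $(1-p)Q^0+pQ^1$, where $Q^0$ conditions on $i\notin S$ and $Q^1$ conditions on $i\in S$. The measure $Q^0$ does not depend on $x_i$, and Lemma 4.3 gives $0\le Q^1\le50Q^0$. Replacing $x_i$ thus changes any probability by a factor of at most
$$1+\frac{50p}{1-p}\le e^\varepsilon.$$
So the ideal algorithm is $(\varepsilon,0)$-DP.

If $\log(1/\delta)>d$, the real algorithm equals the ideal one. Otherwise, (1) gives $\pi(S)\le2^{-b/2}\le\delta/4$ whenever $\|M_S\|>1/2$. The two algorithms are then within total variation distance $\delta/4$ on every input. Since $(1+e^\varepsilon)\delta/4\le\delta$, the real algorithm is $(\varepsilon,\delta)$-DP. ∎

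### 4.3 Utility and Runtime Analysis

Suppose $\|M_S\|\le1/4$. The exact test passes. The randomized test passes with probability at least $1-bd\,4^{-\ell}/2\ge0.99$, because $b=O(d)$. Together with step 2 and (2), this gives the utility guarantee.

Multiplying a vector by $M_S$ takes two products: apply $X$, zero the coordinates outside $S$, and apply $X^\top$. So the randomized test takes $2\ell b=O(k\log m)$ products, and step 4 takes $2\ell+1$. The exact test is used only when $k=d$. It reads $X$ with $d$ products and checks $\frac12I-M_S\succeq0$ in time $O(md^2)$.

Finally, a $d\times d$ matrix can be multiplied by a $d\times O(d^{0.32})$ matrix in time $d^{2+o(1)}$ [VXXZ24]. Splitting $X$ into blocks of $d$ rows gives the last time bound. This completes the proof of Theorem 4.1. ∎

## 5 Private Mean Estimation

Let $x$ be drawn from a distribution in $\mathcal D$ with mean $\mu$. Then $\mathbb Exx^\top\preceq2I$. Clipping only shrinks $x$, so the same bound holds for $\mathrm{clip}(x)$.

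Let $\bar\mu=\mathbb E\,\mathrm{clip}(x)$. For any unit vector $v$, the Cauchy–Schwarz and Markov inequalities give
$$|\langle v,\mu-\bar\mu\rangle|\le\sqrt{2\Pr(\|x\|>r)}\le2\sqrt d/r=\alpha/5.\tag{3}$$

**One product.** The average of the rows of $X$ takes one product. Its $\ell_2$ sensitivity is $2r/n$ and its $\ell_1$ sensitivity is $2r\sqrt d/n$. The better of the Gaussian and Laplace mechanisms therefore adds error $O(r\sqrt{dk}/(\varepsilon n))$. The sampling error is $O(\sqrt{d/n})$. This is the known upper bound in Theorem 1.3(a).

The next theorem gives Theorem 1.3(b).

**Theorem 5.1.** For $0<\alpha\le1$, there is an $(\varepsilon,\delta)$-DP estimator that is $\alpha$-accurate on $\mathcal D$ with probability at least $0.9$. It uses $n=O(d\sqrt{\log d}/(\alpha^2\varepsilon))$ samples and $O(k\log n)$ products.

*Proof.* Let $x_1,\dots,x_n$ be the clipped samples, and set
$$\sigma^2=400(4pn+r^2\log d).$$
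Run CompensatedGaussian on the vectors $x_i/\sigma$ and multiply its output by $\sigma/(pn)$. If it aborts, output $0$. Privacy and the number of products follow from Theorem 4.1.

By Fact 3.2, $\mathbb E\|\sum_{i\in S}x_ix_i^\top\|\le4pn+r^2\log d$. The condition in the utility guarantee therefore holds with probability at least $0.99$. Also,
$$\mathbb E\Big\|\frac1{pn}\sum_{i\in S}x_i-\bar\mu\Big\|^2\le\frac{2d}{pn}.$$
When the condition holds, the rescaled noise has second moment at most $\sigma^2d/(pn)^2$.

By Markov's inequality and (3), with probability at least $0.94$ the error is at most
$$\frac\alpha5+10\sqrt{\frac{2d}{pn}}+\frac{10\sigma\sqrt d}{pn}.$$
This is at most $\alpha$ once $pn\ge Cd\sqrt{\log d}/\alpha^2$. ∎

*Proof of Theorem 1.4.* We first boost the confidence. Run Theorem 5.1 with accuracy $a$ on $t=O(\log(\log R/\beta))$ disjoint batches. Except with probability $e^{-\Omega(t)}$, more than half of the estimates are $a$-accurate. In that case some estimate is within $2a$ of more than half of the estimates, and any such estimate is $3a$-accurate.

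Now suppose we know a point $c$ with $\|\mu-c\|\le R'$, where $R'\ge1$. Then $(x-c)/R'$ has a distribution in $\mathcal D$. The boosted estimator with $a=1/6$ halves $R'$. After $\lceil\log_2R\rceil$ stages we have $\|\mu-c\|\le1$, and one more stage with $a=\alpha/3$ finishes.

Each sample is used in only one run, so the whole algorithm is $(\varepsilon,\delta)$-DP. Summing over the runs gives the stated sample size and running times. Comparing estimates costs $O(dt^2)$ per stage, which is dominated because $t=O(d\log n)$. ∎

## 6 Lower Bounds

We first construct sparse weights that can hide from any low-dimensional subspace. We then use them to fool an algorithm that makes few products. Theorems 1.3(a) and 1.5 both follow from that statement.

### 6.1 Sparse Weights

**Lemma 6.1.** Let $s,j\ge1$ be integers, $\eta=2^{-j}$ and $N=s/\eta$. There is a law $\nu$ on $[0,1]$ with mean $\eta$ such that $w\sim\nu^N$ has the following properties.

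(a) $\Pr(|\operatorname{supp}w|>12s)\le2^{-12s}$.

(b) If $A$ is a linear map of rank at most $q$, and $\|Ay\|\le\rho$ for all $y\in[0,1]^N$, then
$$\Pr\big(\|A(w-\eta\mathbf 1)\|\le1\big)\ge(1+12j\rho)^{-3jq}.$$

*Proof.* Start from $w=\eta\mathbf 1$ and perform $3j$ steps. In each step, for every $i$ with $w_i<1$, draw independent fair bits $b_i,b_i'$ and replace $w_i$ by $w_i(1+b_i-b_i')$. The coordinates are independent martingales with values in $\{0,\eta,2\eta,4\eta,\dots,1\}$. Let $\nu$ be their common final law.

A coordinate ends at $1$ with probability at most $\eta$. It ends strictly between $0$ and $1$ with probability at most $(3/4)^{3j}\le\eta$. The support therefore has expected size at most $2s$, and the Chernoff bound gives (a).

For (b), condition on the past. The next increment is $Y-Y'$, where $Y$ and $Y'$ are independent and identically distributed in $[0,1]^N$. The ball of radius $\rho$ in the range of $A$ can be partitioned into $K\le(1+12j\rho)^q$ cells of diameter at most $1/(3j)$. By Cauchy–Schwarz, $AY$ and $AY'$ fall in the same cell with probability at least $1/K$. If this happens in all $3j$ steps, then $\|A(w-\eta\mathbf 1)\|\le1$. ∎

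### 6.2 Fooling an Algorithm That Makes Few Products

Fix $\gamma=10^{-3}$. Call a matrix *admissible* if each of its rows has norm between $0.9\sqrt d$ and $1.1\sqrt d$.

Let $g,s\ge1$ be integers, and let $\Delta\in[\gamma/\sqrt d,\,4\gamma]$. Choose $\eta=2^{-j}$ so that $L=\Delta/\eta$ lies in $(\sqrt d/40,\sqrt d/20]$. Set $N=s/\eta$ and $n=gN$, so that
$$\frac{gs\sqrt d}{40\Delta}<n\le\frac{gs\sqrt d}{20\Delta}.\tag{4}$$
Let $J:\mathbb R^N\to\mathbb R^n$ repeat each coordinate $g$ times.

The *planted experiment* draws the following independently:

- a mean $\mu\sim\mathcal N(0,I/(16d))$;
- a standard Gaussian matrix $Z\in\mathbb R^{n\times d}$;
- weights $w\sim\nu^N$;
- a uniform unit vector $v\in\mathbb R^d$.

It then sets
$$G=\mathbf 1\mu^\top+Z,\qquad T=G+L\,(Jw)\,v^\top.$$

**Lemma 6.2.** There is an absolute constant $C_1$ with the following property. Suppose $q\ge1$ and
$$C_1q\log^2(nd)\le s\le d/2000.$$
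Let $\mathcal A$ be an algorithm that makes at most $q$ products with an $n\times d$ matrix. Suppose that for every $\|\theta\|\le1$, on independent rows from $\mathcal N(\theta,I)$, it outputs a point within $\gamma$ of $\theta$ with probability at least $2/3$.

Let $y=\mathcal A(T)$. With probability at least $e^{-s-8d\Delta^2}$, all of the following hold.

(i) $G$ and $T$ are admissible, and $|\operatorname{supp}w|\le12s$.

(ii) $\|\mu+\Delta v\|\le1$ and $\|y-\mu-\Delta v\|\le\gamma$.

(iii) $\langle y-\mu,v\rangle\ge\Delta/2$.

*Proof.* Taking $C_1$ large forces $s$ and $d$ to be large.

**The null experiment.** Draw $\theta\sim\mathcal N(0,I/(16d))$ and run $\mathcal A$ on $\mathbf 1\theta^\top+Z$, with output $y$. Let $\mathcal F$ be generated by $\theta$, the coins of $\mathcal A$ and the answers it receives. Define
$$E_0=\{\|\theta\|\le1,\ \|y-\theta\|\le\gamma\}\in\mathcal F.$$
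This event has probability at least $\frac{15}{16}\cdot\frac23\ge\frac12$.

Let $U\subseteq\mathbb R^n$ and $V\subseteq\mathbb R^d$ be the spans of the left and right query vectors. Given $\theta$, the answers are equivalent to linear measurements of $Z$. The projection onto the span of these measurements is
$$\Pi(M)=P_UM+P_{U^\perp}MP_V.$$

**Change of measure.** Fix $w$ and $v$. In the planted experiment, put $\theta=\mu+\Delta v$ and $u=LJ(w-\eta\mathbf 1)$. Since $L\eta=\Delta$,
$$T=\mathbf 1\theta^\top+uv^\top+Z.$$
The planted experiment is therefore the null experiment with the Gaussian pair $(\theta,Z)$ shifted by $(\Delta v,uv^\top)$. By Fact 3.4, its likelihood ratio on $\mathcal F$ is
$$\Lambda_{w,v}=\exp\Big(16d\Delta\langle\theta,v\rangle+\langle uv^\top,\Pi Z\rangle-8d\Delta^2-\tfrac12\|\Pi(uv^\top)\|_F^2\Big).\tag{5}$$

**The event that the spike is missed.** Let $V'=V+\operatorname{span}(y-\theta)$. Define
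$$E_1=\{|\operatorname{supp}w|\le12s,\ \|P_Uu\|\le1\},\qquad E_2=\{\|P_{V'}v\|\le1/(nd)\}.$$
For fixed $w$ and $v$, both events lie in $\mathcal F$. Since $\|u\|\le\sqrt{nd}$, on $E_1\cap E_2$ we have
$$\|\Pi(uv^\top)\|_F^2\le\|P_Uu\|^2+\|u\|^2\|P_Vv\|^2\le2.$$
By Fubini's theorem,
$$\Pr_{\rm planted}(E_0\cap E_1\cap E_2)=\mathbb E_{\rm null}\Big[\mathbf 1_{E_0}\,\mathbb E_{w,v}\big[\mathbf 1_{E_1}\mathbf 1_{E_2}\Lambda_{w,v}\big]\Big].$$

In the inner expectation, $U$ and $V'$ are fixed, while $w$ and $v$ are independent and have their original laws. The event $E_2$ is invariant under $v\mapsto-v$. The first two terms of the exponent in (5) are odd in $v$, so averaging over the two signs gives a hyperbolic cosine, which is at least $1$. The inner expectation is thus at least
$$e^{-1-8d\Delta^2}\,\Pr_w(E_1)\Pr_v(E_2).$$

Apply Lemma 6.1 with $A=LP_UJ$ and $\rho=\sqrt{nd}$. Since $j\le\log_2n$ and $s\ge C_1q\log^2(nd)$,
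$$\Pr_w(E_1)\ge e^{-s/4}-2^{-12s}\ge\tfrac12e^{-s/4}.$$
By Fact 3.3(b), $\Pr_v(E_2)\ge(nd)^{-(q+1)}\ge e^{-s/4}$. Combining these bounds gives
$$\Pr_{\rm planted}(E_0\cap E_1\cap E_2)\ge\tfrac14e^{-1-s/2-8d\Delta^2}\ge2e^{-s-8d\Delta^2}.\tag{6}$$

**Conclusion.** The event $E_0$ is (ii), and $E_1$ includes the support bound in (i). On $E_0\cap E_2$,
$$\langle y-\mu,v\rangle=\Delta+\langle y-\theta,v\rangle\ge\Delta-\frac\gamma{nd}\ge\frac\Delta2,$$
which is (iii).

It remains to check admissibility. Each row of $G$ has law $\mathcal N(0,(1+\frac1{16d})I)$. By Gaussian concentration, all row norms are within $\sqrt d/20$ of $\sqrt d$, except with probability $2ne^{-d/1000}$. Since $L\le\sqrt d/20$, both $G$ and $T$ are then admissible.

We have $s+8d\Delta^2\le0.00063\,d$ and $\log(2n)\le s/C_1$. The exceptional probability is therefore at most $e^{-s-8d\Delta^2}$. Subtracting it from (6) completes the proof. ∎

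### 6.3 Proof of Theorem 1.3(a)

The upper bound was given in Section 5. For the lower bound, set
$$g=\lceil1/\varepsilon\rceil,\qquad s=\lfloor k/2000\rfloor,\qquad\Delta=\gamma\sqrt{k/d}.$$
When $c$ is small, the hypothesis $1\le q\le ck/\log^2(d/\varepsilon)$ makes $k$ large and gives $1/\varepsilon\le e^{k/2}$.

Let $n$ be as in (4). Then $n=\Theta(d\sqrt k/\varepsilon)$, so $\log(nd)=O(\log(d/\varepsilon))$. The numerical hypothesis of Lemma 6.2 therefore holds for small $c$.

Let $\tau=2\alpha^2/\gamma^2\le1/2$. Suppose, for a contradiction, that some private and accurate $q$-product estimator uses $n_0\le n/(10\tau)$ samples. Ruling this out proves $n^*(q)=\Omega(d\sqrt k/(\alpha^2\varepsilon))$.

**Reduction to Gaussians.** As in [BD14], we place most of the mass at the origin. Let $\lambda=\gamma/(2\alpha)$. For $\|\theta\|\le1$, consider the distribution that equals $\lambda$ times a draw from $\mathcal N(\theta,I)$ with probability $\tau$, and equals $0$ otherwise. Its mean is $(\alpha/\gamma)\theta$, and its covariance is at most $2\tau\lambda^2I=I$. So it belongs to $\mathcal D$.

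Define an algorithm $\mathcal A$ on $n\times d$ matrices as follows.

1. Mark each of $n_0$ positions independently with probability $\tau$. If more than $n$ positions are marked, output $0$.
2. Fill the marked positions with distinct input rows multiplied by $\lambda$. Fill the other positions with zeros.
3. Run the estimator on this matrix and multiply its output by $\gamma/\alpha$.

Each product with the new matrix takes one product with the input. If the answers are inconsistent with every clipped matrix, we let the estimator continue in any way that uses at most $q$ products.

On admissible inputs the new rows have norm at most $r$. Hence $\mathcal A$ is $(\varepsilon,\delta)$-DP on admissible inputs.

Step 1 fails with probability at most $0.1$, by Markov's inequality. On rows from $\mathcal N(\theta,I)$, some new row has norm above $r$ with probability at most $ne^{-d}\le0.1$. So $\mathcal A$ is $\gamma$-accurate with probability at least $0.7$, and Lemma 6.2 applies.

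**The contradiction.** For an output $y$, consider the event
$$E=\{\|y-\mu\|\le2\gamma,\ \langle y-\mu,v\rangle\ge\Delta/2\}.$$
Since $\Delta\le\gamma$, conclusions (ii) and (iii) of Lemma 6.2 imply $E$ for $y=\mathcal A(T)$.

For $y=\mathcal A(G)$, the vector $y-\mu$ is independent of $v$. By Fact 3.3(a), $E$ then has probability at most
$$\exp\Big(-\frac d2\Big(\frac\Delta{4\gamma}\Big)^2\Big)=e^{-k/32}.$$

Condition (i) depends only on $(\mu,Z,w,v)$. When it holds, $G$ and $T$ differ in at most $12gs\le24s/\varepsilon$ rows, and all of their hybrids are admissible. Apply Fact 3.1 for each such $(\mu,Z,w,v)$ and average. Since $\delta/\varepsilon\le e^{-k/2}$, we get
$$e^{-s-8\gamma^2k}\le e^{24s}\big(e^{-k/32}+\delta/\varepsilon\big)\le2e^{24s-k/32}.$$
But $25s+8\gamma^2k\le0.013k$, so this inequality fails for large $k$. ∎

**Remark 6.3.** The reduction could tell the estimator which rows are zero. Privacy was used only on inputs whose other rows have norm within 10% of $\lambda\sqrt d$. This is the sense in which approximate row norms do not help.

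### 6.4 Proof of Theorem 1.5

Set $g=1$, $s=\lfloor d/(2000\log d)\rfloor$ and $\Delta=4\gamma$. Then (4) gives $n=\Theta(d^{1.5}/\log d)$, and the numerical hypothesis of Lemma 6.2 holds for small $c$.

Suppose an estimator as in the theorem uses at most $n$ samples. By ignoring extra rows, we may assume that it uses exactly $n$. Let $\mathcal A$ halve its input, run the estimator and double the result. We have $2\alpha\le\gamma$, and clipping affects the Gaussian rows with probability at most $ne^{-d}$. So $\mathcal A$ satisfies the accuracy hypothesis of Lemma 6.2.

Modify the planted experiment by keeping each $w_i$ independently with probability $1/d$ and setting it to zero otherwise. Given $\mu$ and $v$, the rows of the resulting matrix $T'$ are independent and identically distributed. Their mean is $\mu+\Delta v/d$, and their covariance is at most $(1+L^2/d)I\preceq2I$. If $\|\mu+\Delta v\|\le1$, the halved rows therefore have a distribution in $\mathcal D$.

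When $|\operatorname{supp}w|\le12s$, we have $T'=T$ with conditional probability at least $d^{-12s}$. So $T'=T$ and conclusions (i) and (ii) hold together with probability at least
$$d^{-12s}e^{-s-8d\Delta^2}\ge e^{-d/100}>2^{-d}.$$
On this event no row is clipped, and
$$\|y-(\mu+\Delta v/d)\|\ge\Delta(1-1/d)-\gamma>\gamma\ge2\alpha.$$
Hence some fixed pair $(\mu,v)$ gives a distribution in $\mathcal D$ on which the estimator fails with probability greater than $2^{-d}$. This is a contradiction. ∎
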